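# The Limits of Geometry-Aware Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn Method of Moments (SMM) of Kremer and Schölkopf scores a causal function by the cost of moving the data until its conditional moment restriction holds. We determine how much robustness this idea can provide. Error is measured by the population version of that transport distance, and the sampling distribution is perturbed by $\delta$ in Wasserstein distance. We assume no density for the instruments and no smoothness of the first stage. With unlimited data, the best worst-case error of reweighting objectives is of exact order $\delta^{2/3}$, and the same lower bound applies to Kernel-SMM. Derivatives with respect to the instruments reduce the error to order $\delta$. For finite samples, we determine the minimax rate over all estimators, up to logarithmic factors, in every dimension. Perturbation and sampling error interact, so that the optimal error can exceed their sum by a power of the sample size.

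## 1 Introduction

Instrumental variable (IV) regression recovers the effect $f_0$ of a treatment $T$ on an outcome $Y$ from the conditional moment restriction (CMR) $E[Y-f_0(T)\mid Z]=0$, where $Z$ is an instrument. Most CMR estimators ask how much the observations must be reweighted for a candidate $f$ to satisfy this restriction. Kremer and Schölkopf (2024) ask how far they must be moved. They argue that reweighting overlooks the geometry of the data, and that accounting for it protects against corruption. Their evidence for robustness is experimental, while their theory concerns a fixed, uncorrupted distribution.

This leaves two questions. Is geometry necessary, or could a well-chosen kernel, network or divergence give the same protection? And how accurate can any estimator be, uniformly over distributions, in the transport geometry itself? We answer both.

**Our contributions**

- We prove that reweighting objectives have worst-case error at least of order $\delta^{2/3}$, for every divergence, continuous instrument class and fixed penalty. The exponent is sharp.
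- We show that this barrier includes Kernel-SMM, which holds the instruments fixed, and that an objective involving instrument gradients overcomes it.
- We prove a finite-sample lower bound for all estimators. It holds even when only the sign of a linear effect is unknown.
- We construct a gradient-weighted estimator that attains this bound up to logarithms without knowing $\delta$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses related work. All proofs are in Appendix A.

## 2 Transport Perturbations of CMR

Let $(T,Y,Z)$ take values in $\Xi=[-1,1]^{d_t}\times[-1,1]\times[0,1]^d$, and write $U_f=Y-f(T)$. With $W_2$ the Euclidean 2-Wasserstein distance, define

$$D(P,f)=\inf\{W_2(P,P'):\ E_{P'}[U_f\mid Z]=0\},$$

where $P'$ ranges over laws on the ambient Euclidean space.

The quantity $D^2/2$ is the Sinkhorn profile of Kremer and Schölkopf with entropy parameter $\epsilon=0$, unit transport costs, and $P$ in place of the empirical distribution. Other fixed, finite, positive costs $\gamma_t,\gamma_y,\gamma_z$ change only constants. We use $D(P,\hat f)$ as the loss. Shifting $Y$ shows that $D(P,f)\le\|E_P[U_f\mid Z]\|_{L^2(P)}$, so our lower bounds also hold for the usual projected error.

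**Assumption 2.1 (Model class).** Every $f\in\mathcal F$ is 1-Lipschitz on $\mathbb R^{d_t}$ and bounded by 1 on $[-1,1]^{d_t}$. For each $n\ge2$, some subset of at most $n^p$ elements is a $1/n$-net of $\mathcal F$ in the supremum norm on this cube.

This covers finite classes and Lipschitz parametric models. The lower bounds need only the two functions $f_\pm(t)=\pm t$, whose residuals we denote by $U_+=Y-T$ and $U_-=Y+T$.

**Assumption 2.2 (Clean distribution).** The law $P$ on $\Xi$ satisfies $E_P[U_{f_0}\mid Z]=0$ for some $f_0\in\mathcal F$. For a fixed $v\in(0,1/4]$, we have $\operatorname{Var}_P(U_f\mid Z)\ge v$ almost surely for every $f\in\mathcal F$.

This is the usual non-degeneracy of the residual, imposed throughout the class.

**Assumption 2.3 (Perturbation).** The observations are i.i.d. from a law $Q$ on $\Xi$ with $W_2(P,Q)\le\delta\le1/16$.

Let $\mathcal M(\delta)$ be the set of such pairs $(P,Q)$. Constants $c,C>0$ depend only on $d,v,p$ and may change between occurrences.

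## 3 Limits of Robust Estimation

We first relate the loss to a quadratic objective. Let $\mathcal B$ consist of the functions $h:\mathbb R^d\to\mathbb R$ for which $|h|$, $|\nabla h|$ and the Lipschitz constant of $\nabla h$ are at most 1. Put

$$\|h\|_P^2=E_P[h(Z)^2+|\nabla h(Z)|^2],\qquad G(P,f)=\max_{h\in\mathcal B}\ 2E_P[U_fh(Z)]-\|h\|_P^2 .$$

This resembles the SMM objective with $\gamma_z<\infty$, with unit weights and no Laplacian. It controls the transport distance globally, without any expansion in a small parameter.

**Proposition 3.1 (Duality).** For every law $P$ on $\Xi$, $G(P,f)\le15D(P,f)^2$. If $\operatorname{Var}_P(U_f\mid Z)\ge v$, then also $D(P,f)^2\le CG(P,f)$.

### 3.1 Reweighting Estimators

**Definition 3.2 (Pointwise objective).** An objective $J(Q,f)$ is *pointwise* if, whenever $U_+,U_-\in\{-1,1\}$ under $Q$,

$$J(Q,f_\pm)=\sup_{h\in\mathcal H}\ E_Q[\phi(U_\pm h(Z))]-\operatorname{pen}(h).$$

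Here $\phi:\mathbb R\to[-\infty,\infty)$ is concave with $\phi(0)=0$, $\mathcal H$ is a set of continuous functions containing 0, and $\operatorname{pen}\ge0=\operatorname{pen}(0)$. These may depend on $\delta$ but not on $Q$. We require $J$ to be finite when $Z$ has finite support and both signs are conditionally non-degenerate.

With fixed tuning, the definition includes the population objectives of:

- maximum moment restrictions (Zhang et al., 2023), with linear $\phi$;
- sieve, variational and adversarial GMM (Ai and Chen, 2003; Bennett and Kallus, 2023; Dikkala et al., 2020), with quadratic $\phi$;
- functional generalized empirical likelihood (Kremer et al., 2022);
- Kernel-SMM with first stage in $\{f_+,f_-\}$. It sets $\gamma_z=\infty$ and has $\phi(x)=x-\frac\epsilon2(\gamma_t^{-1}+\gamma_y^{-1})x^2$.

**Theorem 3.3 (Separation).** Let $0<\delta\le1/16$.

1. Let $\mathcal F=\{f_+,f_-\}$. For every pointwise objective there is $(P,Q)\in\mathcal M(\delta)$ with $f_0=f_+$ such that
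$$J(Q,f_-)\le J(Q,f_+)\qquad\text{and}\qquad D(P,f_-)\ge c\delta^{2/3}.$$
The first inequality is strict unless $J(Q,f_-)=0$. The perturbation leaves $T,Y$ unchanged and moves every instrument by at most $\delta$.
2. There is a pointwise objective such that, for all $\mathcal F$ and $(P,Q)\in\mathcal M(\delta)$, every $f\in\mathcal F$ with $J(Q,f)\le J(Q,f_0)$ satisfies $D(P,f)\le C\delta^{2/3}$.
3. For the objective $G$, the conclusion of part 2 improves to $D(P,f)\le C\delta$.

To see where the exponent comes from, suppose the residual has means $\pm b$ at two instrument values a distance $r=\sqrt b$ apart. If the gap between them is empty, the distance to the CMR is of order $b$. If it is filled with observations, many points can each move a little, and the distance falls to order $rb=b^{3/2}$. The proof shows that no pointwise objective reliably ranks these two situations.

### 3.2 Minimax Rate

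Define

$$\rho_d(n,\delta)=\delta+n^{-\frac4{d+8}}+n^{-\frac3{2d}}+\Big(\frac{\delta^4}{n}\Big)^{\frac2{d+12}}+\Big(\frac{\delta^2}{n}\Big)^{\frac1{d+2}} .$$

**Theorem 3.4 (Minimax rate).** Let $n\ge C$ and $0\le\delta\le1/16$.

1. Suppose $\{f_+,f_-\}\subseteq\mathcal F\subseteq\{t\mapsto\theta t:|\theta|\le1\}$. For every estimator $\hat f\in\mathcal F$ there is $(P,Q)\in\mathcal M(\delta)$ such that, with probability at least $1/3$,
$$D(P,\hat f)\ge c\,\rho_d(n,\delta/\log n).$$
2. For every $\mathcal F$ satisfying Assumption 2.1 there is an estimator, not depending on $\delta$, such that for all $(P,Q)\in\mathcal M(\delta)$, with probability at least $1-1/n$,
$$D(P,\hat f)\le C(\log n)^C\rho_d(n,\delta).$$

Comparing terms gives $\rho_d(n,\delta)\asymp\rho_d(n,0)+\delta+\delta^\kappa e_n^{1-\kappa}$, with the following values.

| Dimension | Clean rate $\rho_d(n,0)$ | $e_n$ | $\kappa$ |
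|---|---|---|---|
| $d\le3$ | $n^{-4/(d+8)}$ | $n^{-2/(d+4)}$ | $8/(d+12)$ |
| $d=4$ | $n^{-1/3}$ | $n^{-1/4}$ | $1/3$ |
| $d\ge5$ | $n^{-3/(2d)}$ | $n^{-1/d}$ | $2/(d+2)$ |

The $n^{-1/2}$ rate that Kremer and Schölkopf state at a fixed distribution therefore has no uniform counterpart in this loss. Even for one instrument and clean data, the optimal exponent is $4/9$.

Small perturbations are also amplified. For $d=6$, the clean rate is $n^{-1/4}$, but a perturbation of that same size forces error $n^{-3/16}$, up to logarithms. More generally, any guarantee of the form $O(\delta)+r_n$ must have $r_n\ge e_n/\log^2n$ for large $n$, as follows by taking $\delta=e_n/\log^2n$. This is polynomially larger than the clean rate in every dimension.

### 3.3 An Optimal Estimator

The estimator is built from a statistic $S_\rho(f)$ that detects violations at a given level $\rho\in(0,1]$. We describe it for three independent folds of size $n$.

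**Features.** Fix a compactly supported $C^2$ tensor wavelet basis. Keep the unit-scale scaling functions and the wavelets of dyadic width $r_j\in[\rho,1]$ whose supports meet $[0,1]^d$. Normalize them as $g_j(z)=r_j^2\Psi_j((z-z_j)/r_j)$, where $\Psi_j$ is the corresponding generator. Call $j$ *coarse* if $r_j\ge\sqrt\rho$ and *fine* otherwise. Put

$$R=\operatorname{diag}(r_j),\qquad \beta=\min(1,n\rho^d),\qquad \bar\delta=\min\{\sqrt\beta\,\rho,\ (n\rho^{6+d/2})^{1/4}\}.$$

**Algorithm 1.**

1. On the first fold, compute the frequency $\hat p_j$ of $\{Z\in\operatorname{supp}g_j\}$ and
$$\hat V=\hat E[gg^\top]+R^4/n,\qquad \hat H=\hat E[gg^\top+\nabla g\nabla g^\top]+R^2/n .$$
2. With $\hat V_{\rm c}$ the coarse block of $\hat V$, define for probability vectors $w$
$$A_0=\hat V_{\rm c}\oplus\rho^2\operatorname{diag}(\hat p_j+r_j^d)_{j\text{ fine}},\qquad A_w=A_0+\beta\hat H+\rho^2\operatorname{diag}(w).$$
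Choose $w$ to minimize $\operatorname{tr}(A_w^{-1}\hat V)$, and set $\Sigma=A_w^{-1}$.
3. Let $\hat\mu_1,\hat\mu_2$ be the averages of $U_fg(Z)$ on the other two folds. For a sufficiently large $C_1=C_1(d)$, return
$$S_\rho(f)=\min_{\|\eta\|_1\le C_1\bar\delta^2\log n}(\hat\mu_1-\eta)^\top\Sigma(\hat\mu_2-\eta).$$

Both optimizations are convex. The gradient matrix $\hat H$, which comes from SMM, absorbs the first-order effect of moving the data. The variable $\eta$ absorbs the second-order effect, and the choice of $w$ prevents $\eta$ from fitting noise. The final estimator selects the function whose largest rejected level $\rho$ is smallest (Appendix A.4).

## 4 Related Work

Transport projections onto finitely many moment conditions were studied by Blanchet et al. (2019) and Schennach and Starck (2025). Kremer and Schölkopf (2024) introduced the CMR version and the comparison with reweighting that Theorem 3.3 makes precise. The population robustness of minimum distance estimators goes back to Donoho and Liu (1988), and Zhu et al. (2022) develop it for Wasserstein perturbations. Part 3 of Theorem 3.3 is in that tradition. To our knowledge, parts 1 and 2 and Theorem 3.4 are new.

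Proposition 3.1 is related to the comparison of $W_2^2$ with the second Zolotarev distance (Rio, 2009; Bołbotowski and Bouchitté, 2025). We additionally need to allow outcome shifts and to control the test function's gradient under $P$. Błasiok et al. (2023) give a first-order analogue for the distance to calibration.

Our finite-sample lower bounds adapt known priors from distribution testing: random signs (Ingster, 1993), heavy and light cells (Valiant, 2011; Chan et al., 2014), and moment matching (Wu and Yang, 2016). The two clean exponents also occur in testing twice-differentiable signals and in earth mover closeness testing (Do Ba et al., 2011). The interaction between tolerance and sample size was characterized for $\ell_1$ and related norms by Canonne et al. (2022) and Kania et al. (2025), which are the closest statistical results. In those problems the norm is known. Here it depends on the unknown arrangement of the instruments across scales, and the estimator must learn it. Our choice of $w$ uses the equivalence argument from optimal design (Kiefer, 1974).

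## 5 Conclusion

Geometry gives a provable advantage in IV regression: it improves the worst-case population error from $\delta^{2/3}$ to $\delta$. The advantage comes from transporting the instruments, the step that Kernel-SMM omits. Theorem 3.4 limits every further improvement in this model.

We have not determined the logarithmic factors. The upper bound does not cover adversaries who inspect the realized sample, and Theorem 3.3 does not cover penalties selected from the data.

## References

- Ai, Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica*.
- Bennett, Kallus (2023). The variational method of moments. *JRSS B*.
- Blanchet, Kang, Murthy (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*
- Błasiok, Gopalan, Hu, Nakkiran (2023). A unifying theory of distance from calibration. *STOC*.
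- Bołbotowski, Bouchitté (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.
- Canonne, Jain, Kamath, Li (2022). The price of tolerance in distribution testing. *COLT*.
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Daubechies (1992). *Ten Lectures on Wavelets*.
- Dikkala, Lewis, Mackey, Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Do Ba, Nguyen, Nguyen, Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*
- Donoho, Liu (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*
- Ingster (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. *Math. Methods Statist.*
- Kania, Manole, Wasserman, Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.
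- Kiefer (1974). General equivalence theory for optimum designs. *Ann. Statist.*
- Kremer, Schölkopf (2024). Geometry-aware instrumental variable regression. arXiv:2405.11633.
- Kremer, Zhu, Muandet, Schölkopf (2022). Functional generalized empirical likelihood estimation for conditional moment restrictions. *ICML*.
- Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*.
- Rio (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré*.
- Schennach, Starck (2025). Optimally-transported generalized method of moments. arXiv:2511.05712.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Valiant (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*
- Villani (2003). *Topics in Optimal Transportation*.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
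- Zhang, Imaizumi, Schölkopf, Muandet (2023). Instrumental variable regression via kernel maximum moment loss. *J. Causal Inference*.
- Zhu, Jiao, Steinhardt (2022). Generalized resilience and robust statistics. *Ann. Statist.*

## A Proofs

We write $a\lessapprox b$ for $a\le C(\log n)^Cb$, using the positive semidefinite order for matrices.

### A.1 Previous Results

**(F1)** An optimal quadratic transport plan between compactly supported measures of equal mass is concentrated on the subdifferential of a proper, lower semicontinuous convex function $\varphi$ (Villani, 2003). The envelope $\bar\varphi(s)=\min_x\{\varphi(x)+|s-x|^2/2\}$ is convex with 1-Lipschitz gradient, and $\nabla\bar\varphi(x+y)=y$ whenever $y\in\partial\varphi(x)$ (Moreau, 1965).

**(F2)** There are $O(r^{-d})$ features of width $r$, and each point lies in $O(1)$ of their supports. Their values, gradients and Hessians are $O(r^2)$, $O(r)$ and $O(1)$. The wavelets annihilate affine functions (Daubechies, 1992), so each $h\in\mathcal B$ has expansion coefficients $|\alpha_j|\le C$. On the cube, the terms of width below $r$ therefore sum to $O(r^2)$, with gradient $O(r)$.

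**(F3)** Let $X$ be a random matrix of dimension at most $Cn^d$ with $0\preceq X\preceq\Delta$, where $\Delta$ is fixed and positive definite. With probability $1-O(1/n)$, the average $\hat EX$ of $n$ independent copies satisfies

$$\pm(\hat EX-EX)\preceq\tfrac12EX+C\Delta\log n/n .$$

This is the matrix Bernstein inequality (Tropp, 2012), applied after conjugating by the inverse square root of the right side.

### A.2 Duality Results

Write $U=U_f$. Let $P$ be a law on $\Xi$, let $W_2(P,P')\le\delta$, and let $h\in\mathcal B$. Couple the two laws optimally, with displacement length $\ell$. Since $|U|\le2$ and $|U-U'|\le\sqrt2\ell$,

$$|Uh(Z)-U'h(Z')|\le2|\nabla h(Z)|\ell+\ell^2+\sqrt2\ell(|h(Z)|+\ell).$$

Moreover, $(h,\nabla h)$ is $\sqrt2$-Lipschitz. Hence

$$|E_P[Uh]-E_{P'}[Uh]|\le3\delta\|h\|_P+3\delta^2,\qquad \|h\|_{P'}\le\|h\|_P+2\delta. \tag{1}$$

**Proof of Proposition 3.1.** Applying (1) to feasible $P'$ gives $G\le\sup_x(6Dx+6D^2-x^2)=15D^2$.

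For the converse, let $h$ attain $G$. It exists by Arzelà–Ascoli. The first-order condition is

$$E[(U-h)g]-E[\nabla h\cdot\nabla g]\le E[Uh]-\|h\|_P^2=\tfrac12(G-\|h\|_P^2),\qquad g\in\mathcal B .$$

Taking $g=0$ shows $\|h\|_P^2\le G$. Taking $g=\pm1$ shows that $a=E[U-h]$ satisfies $|a|\le G/2$. Also $G\le EU^2\le4$.

Shift $Y$ by $-h(Z)-a$. This moves the law by at most $2\sqrt G$. The new residual $X$ satisfies $|X|\le5$, $EX=0$, $E[X^2\mid Z]\ge v$, and

$$E[Xg]\le\sqrt G\,\|\nabla g\|_{L^2(P)}+G,\qquad g\in\mathcal B. \tag{2}$$

Next we move the instruments. Put $m=E[X\mid Z]$. Define a label $L=0$ where $|m|\ge v/15$. Elsewhere draw $L=\pm1$ with probabilities $(1\pm X/5)/2$. Let $\bar X=E[X\mid Z,L]$. For $L=\pm1$,

$$\bar X=\frac{m\pm E[X^2\mid Z]/5}{1\pm m/5}.$$

Thus $|\bar X|\ge v/15$ almost surely.

The measures $\nu_\pm=E[\max(\pm\bar X,0)\,1\{Z\in\cdot\}]$ have equal mass. Let $\pi$ be an optimal plan from $\nu_-$ to $\nu_+$, with cost $\omega^2=\int|y-x|^2d\pi$. When $\bar X<0$, draw $Z'\sim\pi(\cdot\mid Z)$ using independent randomness. Otherwise keep $Z'=Z$. For bounded $g$,

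$$E[Xg(Z')]=\int g\,d\nu_+-\int g(y)\,d\pi(x,y)=0 .$$

The CMR now holds, and $E|Z-Z'|^2\le15\omega^2/v$. It remains to show $\omega^2\le CG$.

With (F1), let $g(z)=\bar\varphi(2z)-|z|^2$. Its gradient is 2-Lipschitz and equals $y-x$ at $(x+y)/2$ for $\pi$-almost every $(x,y)$. Therefore

$$g(y)-g(x)\ge\tfrac12|y-x|^2,\qquad |\nabla g(x)|,|\nabla g(y)|\le2|y-x| .$$

Integrating, and using $\nu_++\nu_-\ge(v/15)P_Z$, gives $E[Xg]\ge\omega^2/2$ and $\|\nabla g\|_{L^2(P)}\le C\omega$. After subtracting a constant and cutting off outside a neighborhood of the cube, $g/C\in\mathcal B$. Now (2) yields $\omega^2\le C\sqrt G\,\omega+CG$, so $\omega^2\le CG$. ∎

**Lemma A.1 (Witness).** There is $c_0\in(0,1)$ with the following property. If $(P,Q)\in\mathcal M(\delta)$, $\rho>0$ and $D(P,f)\ge\rho\ge\delta/c_0$, then some $h\in\mathcal B$ satisfies

$$E_Q[U_fh]\ge c_0\rho^2,\qquad\|h\|_Q\le\rho .$$

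*Proof.* The maximizer above has $\|h\|_P\le\sqrt G\le4D$ and $E_P[Uh]\ge G/2\ge cD^2$. Multiply it by $\rho/(8D)$ and apply (1), with $c_0$ sufficiently small. ∎

### A.3 Proof of Theorem 3.3 (Separation)

**Part 1.** Any pair of signs $(U_+,U_-)$ determines a point $(T,Y)\in[-1,1]^2$. Place all instruments on the first coordinate axis. Let $b=(\delta/4)^{2/3}\le1/16$ and $r=\sqrt b$.

Let $Q_1$ put mass $1/4$ at each of $Z=0$ and $Z=r$. At these points the signs are independent, $U_+$ is fair, and $U_-$ has means $-b$ and $b$, respectively. Set

$$J_1=\sup_{h\in\mathcal H}\int\phi(U_-h)\,dQ_1-\operatorname{pen}(h).$$

Then $0\le J_1\le J(2Q_1,f_-)/2<\infty$. Write $\phi_{\rm e}$ and $\phi_{\rm o}$ for the even and odd parts of $\phi$. The even part is concave and nonpositive.

Suppose $J_1>0$, and choose $h$ with value $j>J_1/2$. Explicitly,

$$j=\tfrac14(b\Delta+s)-\operatorname{pen}(h),\qquad\Delta=\phi_{\rm o}(h(r))-\phi_{\rm o}(h(0)),\qquad s=\phi_{\rm e}(h(0))+\phi_{\rm e}(h(r)).$$

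All these quantities are finite, $b\Delta\ge4j$, and $s\ge-b\Delta$.

By continuity, there is a subinterval of $[0,r]$ on which $h$ runs from $h(0)$ to $h(r)$ while staying between these values. One of its halves, $I=[z_0,z_1]$, satisfies

$$|I|\le r/2,\qquad\phi_{\rm o}(h(z_1))-\phi_{\rm o}(h(z_0))\ge\Delta/2,\qquad\phi_{\rm e}(h)\ge s\ge-b\Delta\ \text{ on }I .$$

If $J_1=0$, take $I=[0,r/2]$ instead.

Let $Q_2$ put mass $1/8$ at each endpoint of $I$ and mass $1/4$ uniformly on $I$. Under $Q_2$, let $U_-$ be an independent fair sign. Let $U_+$ have mean $-16b$ at $z_0$, mean $16b$ at $z_1$, and mean zero in between. Set $Q=Q_1+Q_2$.

Since $\phi_{\rm e}\le0$, we have $J(Q,f_-)\le J_1$. This proves the comparison when $J_1=0$. Otherwise the chosen $h$ gives

$$J(Q,f_+)\ge\tfrac14s-\operatorname{pen}(h)+2b\cdot\tfrac\Delta2-\tfrac12b\Delta=j+\tfrac14b\Delta\ge2j>J_1 .$$

Obtain $P$ from $Q$ by making $U_+$ fair throughout $Q_2$. Then Assumption 2.2 holds with $f_0=f_+$. For each value of $U_+$, this change transfers mass $b$ between the endpoints of $I$, across a uniform component of mass $1/8$. The monotone rearrangement does this while moving every point by at most $8b|I|\le4br=\delta$.

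Finally, $[0,r]\setminus I$ contains an open interval of length $r/4$. For a small $c\le1/4$, choose $g\in\mathcal B$ that rises from 0 to $cr^2$ within this interval and is constant on either side. Its gradient vanishes $P$-almost surely, so $G(P,f_-)\ge cb^2/2-c^2b^2$. Proposition 3.1 completes the proof.

**Part 2.** Take

$$J(Q,f)=\sup_{h\in\mathcal H}E_Q[2U_fh-h^2],\qquad\mathcal H=\{s|s|:\ s\text{ is 1-Lipschitz}\}.$$

This is pointwise, with $\phi(x)=2x-x^2$. Each $h\in\mathcal H$ satisfies

$$|h(z)-h(z')|\le2\sqrt{|h(z)|}\,|z-z'|+|z-z'|^2 .$$

Couple $(U,Z)$ under $Q$ with $(U',Z')$ under $P$, both residuals being taken at $f_0$. With $x=\|h\|_{L^2(Q)}$,

$$E_Q[Uh]=E[(U-U')h(Z)]+E[U'(h(Z)-h(Z'))]\le2\delta x+4\delta\sqrt x+2\delta^2 .$$

Maximizing twice this bound minus $x^2$ gives $J(Q,f_0)\le C\delta^{4/3}$.

Now suppose $\rho=D(P,f)\ge\delta/c_0$, and take $h$ from Lemma A.1. Put $\tau=c_0/4$, $q=|h|+\tau|\nabla h|^2$, and $s=h/\sqrt q$, with $s=0$ where $q=0$. The function $s$ is continuous because $|s|\le\sqrt{|h|}$. On $\{q>0\}$ it is locally Lipschitz, and $|\nabla q|\le3|\nabla h|$ gives $|\nabla s|\le3/\sqrt\tau$ almost everywhere. Thus $s$ is $3/\sqrt\tau$-Lipschitz.

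The function $\tilde h=s|s|$ satisfies $|\tilde h|\le|h|$ and $|\tilde h-h|\le\tau|\nabla h|^2$. Hence $E_Q[U_f\tilde h]\ge c_0\rho^2/2$ and $E_Q\tilde h^2\le\rho^2$. Using $(\tau/9)\tilde h\in\mathcal H$ gives $J(Q,f)\ge c\rho^2$. So $J(Q,f)\le J(Q,f_0)$ forces $\rho\le C\delta^{2/3}$.

**Part 3.** Proposition 3.1 gives $G(Q,f_0)\le15\delta^2$. If $\rho=D(P,f)\ge\delta/c_0$, the witness multiplied by $c_0$ gives $G(Q,f)\ge c_0^2\rho^2$. ∎

### A.4 Proof of Theorem 3.4 (Upper Bound)

**Lemma A.2 (Test).** There are $\Lambda_0,\Lambda\lessapprox1$ such that the following holds for $(P,Q)\in\mathcal M(\delta)$, $f\in\mathcal F$ and $\rho_d(n,\delta)\le\rho\le1$. With probability at least $3/4$:

- if $|f-f_0|\le\delta$ on $[-1,1]^{d_t}$, then $S_\rho(f)\le\Lambda_0\rho^2$;
- if $D(P,f)\ge\Lambda\rho$, then $S_\rho(f)>\Lambda_0\rho^2$.

*Proof.* The condition on $\rho$ implies

$$\delta\le\bar\delta,\qquad n\rho^2\ge1,\qquad n\rho^{d/2}\ge1,\qquad n^2\rho^{4+d/2}\ge1,\qquad n^2\beta\rho^d\ge1. \tag{3}$$

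*Step 1: the weighting matrix.* Let $V=E_Q[gg^\top]$, $H=E_Q[gg^\top+\nabla g\nabla g^\top]$, and $p_j=Q(Z\in\operatorname{supp}g_j)$. Only $O(\log n)$ features are active at any point. By Cauchy–Schwarz, $gg^\top\lessapprox R^4$ and $\nabla g\nabla g^\top\lessapprox R^2$. By (F3), with probability $1-O(1/n)$,

$$V\lessapprox\hat V\lessapprox V+R^4/n,\qquad H\lessapprox\hat H\lessapprox H+R^2/n,\qquad p_j\lessapprox\hat p_j+1/n\ \text{ for all }j. \tag{4}$$

Condition on a first fold satisfying (4). Separating coarse and fine coordinates gives

$$\hat V\lessapprox\hat V_{\rm c}\oplus\operatorname{diag}\big(r_j^4(\hat p_j+1/n)\big),\qquad V\lessapprox\hat V_{\rm c}\oplus\operatorname{diag}(r_j^4p_j).$$

Let $\beta_r=\min(1,nr^d)$, so that $\hat p_j+1/n\le(\hat p_j+r_j^d)/\beta_{r_j}$. There are $O(\rho^{-d/2})$ coarse features, and $\Sigma\preceq A_0^{-1}$. Consequently,

$$\operatorname{tr}(\Sigma\hat V)\lessapprox\rho^{-d/2}+\max_{\rho\le r\le\sqrt\rho}\frac{r^{4-d}}{\rho^2\beta_r}\lessapprox\rho^{-d/2}+\frac{\rho^{2-d}}\beta\lessapprox\frac{n\rho^6}{\bar\delta^4}. \tag{5}$$

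The maximum occurs at an endpoint because its argument is a maximum of powers of $r$, and $\beta_{\sqrt\rho}=1$. The last step uses $\bar\delta^4\le n\rho^{6+d/2}$ and $\bar\delta^4\le\beta^2\rho^4\le\beta n\rho^{d+4}$.

The quantity $\operatorname{tr}((\Sigma V)^2)$ is increasing in each positive semidefinite argument. It is therefore bounded, up to logarithms, by

$$\rho^{-d/2}+\sum_{j\text{ fine}}\Big(\frac{r_j^4p_j}{\rho^2(\hat p_j+r_j^d)}\Big)^2 .$$

In each square, one factor is $\lessapprox r_j^4/(\rho^2\beta_{r_j})$ and the other is at most $r_j^{4-d}p_j/\rho^2$. The $p_j$ sum to $O(1)$ at each width. Using (3),

$$\operatorname{tr}((\Sigma V)^2)\lessapprox\rho^{-d/2}+\rho^{4-d}/\beta\lessapprox n^2\rho^4. \tag{6}$$

The derivative of $\operatorname{tr}(A_w^{-1}\hat V)$ in $w_j$ is $-\rho^2(\Sigma\hat V\Sigma)_{jj}$. Optimality over the simplex, the inequality $\rho^2\operatorname{diag}(w)\preceq A_w$, and (5) give

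$$\max_j(\Sigma\hat V\Sigma)_{jj}=\sum_jw_j(\Sigma\hat V\Sigma)_{jj}\le\frac{\operatorname{tr}(\Sigma\hat V)}{\rho^2}\lessapprox\frac{n\rho^4}{\bar\delta^4}. \tag{7}$$

*Step 2: fluctuations.* Put $\mu=E_Q[U_fg]$ and $\zeta_k=\hat\mu_k-\mu$. Let $\eta_*$ minimize $(\mu-\eta)^\top\Sigma(\mu-\eta)$ over the $\ell_1$ ball of Algorithm 1, and call the minimum $s^2$. Expanding the objective gives

$$|S_\rho(f)-s^2|\le|\zeta_1^\top\Sigma\zeta_2|+|(\mu-\eta_*)^\top\Sigma(\zeta_1+\zeta_2)|+2C_1\bar\delta^2(\log n)\|\Sigma(\zeta_1+\zeta_2)\|_\infty .$$

The $\zeta_k$ are independent and centered, with covariance at most $4V/n$. By (6), the first two terms have second moments $\lessapprox\rho^4$ and $\lessapprox s^2\rho^2$.

For the third term, use $V\lessapprox\hat V$ and $gg^\top\lessapprox n\hat V$. Bernstein's inequality, a union bound and (7) give $\|\Sigma\zeta_k\|_\infty\lessapprox\rho^2/\bar\delta^2$ with probability $1-O(1/n)$. Thus, with conditional probability at least $0.9$,

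$$|S_\rho(f)-s^2|\lessapprox s\rho+\rho^2. \tag{8}$$

*Step 3: a valid function.* Suppose $|f-f_0|\le\delta$. Couple $(U,Z)$ at $f$ under $Q$ with $(U',Z')$ at $f_0$ under $P$. Then $\|U-U'\|_{L^2}\le3\delta$. Since $E[U'g(Z')]=0$, we can write $\mu=a+\eta$, where

$$a=E[(U-U')g(Z)+U'\nabla g(Z)(Z-Z')],$$

$$\eta=E\big[U'\{g(Z)-g(Z')-\nabla g(Z)(Z-Z')\}\big].$$

At most $O(\log n)$ coordinates in braces are nonzero, and each is $O(|Z-Z'|^2)$. So $\eta$ lies in the $\ell_1$ ball. For every vector $\alpha$,

$$(\alpha^\top a)^2\le C\delta^2\alpha^\top H\alpha\lessapprox(\delta^2/\beta)\,\alpha^\top A_w\alpha .$$

Hence $s^2\le a^\top\Sigma a\lessapprox\rho^2$. Together with (8), this determines $\Lambda_0$.

*Step 4: an invalid function.* Suppose $D(P,f)\ge\Lambda\rho$, with $\Lambda\ge1/c_0$. Apply Lemma A.1 at level $\Lambda\rho$, and let $\alpha$ be the retained coefficients of the witness. By (F2),

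$$\alpha^\top(\mu-\eta_*)\ge c_0\Lambda^2\rho^2-C\rho^2\log n .$$

Also by (F2), the retained expansion has $\|\cdot\|_Q$-norm $O(\Lambda\rho)$, and its coarse part has $L^2(Q)$-norm $O(\Lambda\rho)$. In $\alpha^\top A_w\alpha$, the two ridge terms from (4) contribute

$$\frac Cn\sum_{j\text{ coarse}}r_j^4+\frac{C\beta}n\sum_jr_j^2\lessapprox\frac{1+\rho^{2-d/2}+\beta\rho^{2-d}}n\lessapprox\rho^2 .$$

The remaining diagonal terms contribute $\lessapprox\rho^2$, since $\|\alpha\|_\infty\le C$. Thus $\alpha^\top A_w\alpha\lessapprox\Lambda^2\rho^2$.

Once $\Lambda^2\ge C\log n$, Cauchy–Schwarz gives $\Lambda\rho\lessapprox s$, with an implied factor independent of $\Lambda$. By (8), a sufficiently large polylogarithmic $\Lambda$ ensures $S_\rho(f)>\Lambda_0\rho^2$. ∎

**Proof of part 2.** We may assume $\delta\ge1/n$, since $\rho_d(n,1/n)\le C\rho_d(n,0)$. Split the sample into $\lceil C\log n\rceil$ groups of three folds, each fold of size $n'\asymp n/\log n$.

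For every $f$ in the $1/n$-net and every dyadic $\rho\in[1/n',1]$, reject $(f,\rho)$ if $S_\rho(f)>\Lambda_0\rho^2$ in a majority of groups. Let $\hat f$ minimize the largest rejected level, taken to be zero if none is rejected.

By Hoeffding's inequality and a union bound, all decisions covered by Lemma A.2 are correct with probability at least $1-1/n$. Let $\rho_1$ be the smallest dyadic number at least $\rho_d(n',\delta)$. If $\rho_1>1$, the claim follows from $D\le2$. Otherwise the net point nearest $f_0$ is accepted at every level at least $\rho_1$, while every net point with $D(P,f)\ge\Lambda\rho_1$ is rejected at $\rho_1$. Hence $D(P,\hat f)<\Lambda\rho_1\lessapprox\rho_d(n,\delta)$. ∎

### A.5 Proof of Theorem 3.4 (Lower Bound)

The residual of $t\mapsto\theta t$ is

$$U_\theta=\tfrac{1+\theta}2U_++\tfrac{1-\theta}2U_- .$$

For a prior $\Pi$ on pairs $(N,m)$, let $\mathbb L_\Pi$ be the resulting law of a $\operatorname{Poisson}(N)$ number of independent signs with mean $m$. Write $d_H^2$ for squared Hellinger distance. It is subadditive over products and is bounded by both the $\chi^2$ divergence and the $L^1$ distance.

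**Lemma A.3 (Reduction).** There is $c_*>0$ such that the following holds for large $n$. Let $r^2\le b\le1/2$ and $M=\lfloor r^{-d}/8\rfloor$. Suppose $\Pi_0,\Pi_1$ have the same marginal for $N$, satisfy $0\le N\le n/\log n$ and $|m|\le1/2$, and

1. $n\le M\,EN\le4n$;
2. $E_1[N1\{|m|\ge b\}]\ge EN/4$;
3. $r^2E_0[N|m|]\le c_*\delta^2EN$;
4. $d_H^2(\mathbb L_{\Pi_0},\mathbb L_{\Pi_1})\le c_*/M$.

Then every estimator has $D(P,\hat f)\ge cr\sqrt b$ with probability at least $1/3$ for some $(P,Q)\in\mathcal M(\delta)$.

*Proof.* Choose $2M$ disjoint pairs of neighbors in $r\mathbb Z^d\cap[0,1]^d$. Assign half to $U_+$ and half to $U_-$. A pair with parameters $(N,m)$ has mass $N/2$ at each site. The signs are conditionally independent, the assigned sign has means $m$ and $-m$ at the two sites, and the other sign is fair. Normalizing by the total mass $N_{\rm tot}$ defines $Q$.

In experiment $+$, draw the parameters independently, from $\Pi_0$ on the $U_+$ pairs and from $\Pi_1$ on the $U_-$ pairs. Define $P$ by setting $m=0$ on the $U_+$ pairs. Then $f_+$ satisfies the CMR and $\operatorname{Var}_P(U_\theta\mid Z)\ge3/8$. Moving the excess signs within each pair gives

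$$W_2^2(P,Q)\le\frac{r^2}{N_{\rm tot}}\sum_{U_+\text{ pairs}}N|m| .$$

By Markov's and Chebyshev's inequalities, the following hold with probability at least $1-4c_*-o(1)$: $1.5n\le N_{\rm tot}\le9n$; $W_2(P,Q)\le\delta$; and the $U_-$ pairs with $|m|\ge b$ have total unnormalized mass at least $n/5$.

At the sites of those pairs, place disjoint smooth bumps of height $\pm cr^2$, flat at their centers and signed according to $E_P[U_-\mid Z]$. Their sum belongs to $\mathcal B$ for small $c$. For every $\theta\le0$ it shows

$$G(P,t\mapsto\theta t)\ge(cr^2b-c^2r^4)/45\ge c'r^2b .$$

So every such $\theta$ has loss at least $c''r\sqrt b$. Define experiment $-$ symmetrically. There, every $\theta\ge0$ has this loss.

Now observe a Poisson process with intensity $N_{\rm tot}Q$. Within a pair, the only informative variables are the number of observations and the products of the assigned sign with the sign of the site. Their law is $\mathbb L_{\Pi_0}$ or $\mathbb L_{\Pi_1}$. The two experiments therefore have total variation distance at most $\sqrt{2c_*}$.

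With probability $1-o(1)$ the process has at least $n$ points, and $n$ of them chosen at random form an i.i.d. sample from $Q$. Applied to this sample, the test $1\{\hat\theta>0\}$ errs in one experiment with probability at least $(1-\sqrt{2c_*})/2-o(1)$. Removing the exceptional parameter draws leaves probability at least $1/3$ when $c_*$ is small. ∎

**Lemma A.4 (Moment matching).** For an integer $K\ge1$ and $0<\tau\le1/4$, there are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[\tau,K^2]$ with equal first $K$ moments such that $\pi_1\{\tau\}\ge1/2$ and $\pi_0\{x>0\}\le4\tau$.

*Proof.* Lagrange interpolation gives $q(\tau)=\sum_{k=0}^K\lambda_kq(k^2)$ for polynomials $q$ of degree at most $K$. For $k\ge1$,

$$|\lambda_k|\le\frac\tau{k^2}\prod_{\substack{1\le i\le K\\ i\ne k}}\frac{i^2}{|i^2-k^2|}=\frac\tau{k^2}\cdot\frac{2(K!)^2}{(K-k)!(K+k)!}\le\frac{2\tau}{k^2}.$$

Hence $\sum_{k\ge1}|\lambda_k|<4\tau$ and $\lambda_0>0$. Let $\pi_0$ have masses $\max(\lambda_k,0)$ at $k^2$. Let $\pi_1$ have masses $\max(-\lambda_k,0)$ there and mass 1 at $\tau$. Divide both by their common total mass, which lies in $[1,2]$. ∎

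**Proof of part 1.** It suffices to obtain each of the five terms separately. Let $K=\lceil\log n\rceil$. All signs $\pm$ in the priors are fair, and $c$ is sufficiently small.

*The term $\delta$.* Under $Q$, let $Z$ be constant and let $U_+,U_-$ be independent and uniform on $\{\pm3/4\}$. Adding $\delta$ to $U_-$ gives a clean law for $f_+$, under which $EU_\theta\ge\delta/2$ for $\theta\le0$. Adding $\delta$ to $U_+$ gives the symmetric law for $f_-$. Both are within $\delta$ of $Q$ and have residual variances at least $9/32$. Since $D\ge|EU_\theta|/\sqrt2$, the claim follows.

*The term $n^{-4/(d+8)}$.* Take $b=r^2=cn^{-4/(d+8)}$ and $N=n/M$. Let $m=0$ under $\Pi_0$ and $m=\pm b$ under $\Pi_1$. Relative to fair signs $\sigma_i$, the likelihood ratios $L_m=\prod_i(1+m\sigma_i)$ satisfy

$$E[L_mL_{m'}]=e^{Nmm'}. \tag{9}$$

The $\chi^2$ divergence is therefore $\cosh(Nb^2)-1\le N^2b^4\le c_*/M$, and Lemma A.3 applies.

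*The term $n^{-3/(2d)}$.* Take $r=cn^{-3/(2d)}$, $b=1/2$ and $q=n/M$. With probability $q$, let $(N,m)=(1,0)$. Otherwise let $N=q$, with $m=0$ under $\Pi_0$ and $m=\pm1/2$ under $\Pi_1$.

The two laws agree on samples of size at most one. Under $\Pi_0$, size $k$ has probability at least $q/(e\,k!)$. Thus

$$\chi^2\le\sum_{k\ge2}\frac{e\,4^kq^{2k-1}}{k!}\le Cq^3\le c_*/M ,$$

and Lemma A.3 applies.

*The fourth term.* Take $b=r^2=c(\delta^4/(nK^4))^{2/(d+12)}$ and $N=n/M$. We may assume $b\ge\max(\delta,n^{-3/(2d)})$, since otherwise an earlier case suffices. Then $N\ge1$, and $K^4nb^{2+d/2}$ is at most a small constant. In particular, $\tau=4K^2Nb^2\le1/4$, and $M$ is at least a constant times a positive power of $n$.

Under $\Pi_i$, draw $x\sim\pi_i$ from Lemma A.4 and put $m=\pm b\sqrt{x/\tau}$. Then $|m|\le1/(2\sqrt N)$ and conditions 1 and 2 hold. Condition 3 follows from

$$r^2E_0|m|\le8K^2b^3\sqrt N\le CK^2\sqrt{nb^{6+d/2}}\le c_*\delta^2 .$$

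The first $2K$ moments of $m$ agree. By Cauchy–Schwarz and (9),

$$\|\mathbb L_{\Pi_1}-\mathbb L_{\Pi_0}\|_1^2\le\sum_{k>2K}\frac{N^k}{k!}(E_1m^k-E_0m^k)^2\le\frac1{(2K)!}.$$

This decays faster than every power of $n$, while $M\le n$. Condition 4 follows, and the lower bound is of order $b$.

*The fifth term.* Take $r=c(\delta^2/(nK^2))^{1/(d+2)}$ and $b=1/2$. Again we may assume $r\ge\max(\delta,n^{-3/(2d)})$. Then $M\le n^{3/2}$ and $\tau=4K^2n/M\le1/4$.

On $x>0$, define $\nu_i(dx)=\frac{\tau}{2x}\pi_i(dx)$. Each has mass at most $1/2$. Draw $x$ from $\nu_0+\nu_1$, placing the remaining probability at zero, and set $N=x/K^2\le1$. Under $\Pi_i$, let $m=\pm1/2$ if the draw came from $\nu_i$, and $m=0$ otherwise. Then

$$M\,EN=2n\big(\pi_0\{x>0\}+\pi_1\{x>0\}\big).$$

Lemma A.4 gives conditions 1 and 2, and also

$$r^2E_0[N|m|]/EN\le4r^2\tau\le CK^2nr^{d+2}\le c_*\delta^2 .$$

The two observation laws agree on samples of size at most one. Moreover, $\int N^sd(\nu_1-\nu_0)=0$ for $2\le s\le K+1$. Expanding $e^{-N}$ gives

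$$\|\mathbb L_{\Pi_1}-\mathbb L_{\Pi_0}\|_1\le2\sum_{k\ge2}\frac1{k!}\Big|\int e^{-N}N^k\,d(\nu_1-\nu_0)\Big|\le2\sum_{s>K+1}\frac{2^s}{s!}.$$

This again decays faster than every power of $n$. Lemma A.3 gives a lower bound of order $r$.

The largest of the five bounds is at least $c\,\rho_d(n,\delta/\log n)$. ∎
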